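\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumerate}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\renewcommand\P{\mathbb{P}}
\newcommand\E{\mathbb{E}}
\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\M{\mathbb{M}}
\newcommand\D{\mathcal{D}}
\newcommand\I{\mathcal{I}}
\newcommand\W{\mathsf{W}}
\newcommand\ii{\mathbf{i}}
\newcommand\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{cor}[theorem]{Corollary}

\title{Exact deviation exponents for random subspaces of a tensor product with one fixed factor, and application to Quantum Information Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

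\begin{abstract}
Let $K_n$ be the output set of the quantum channel defined by a uniformly random $d$-dimensional subspace of $\C^k\otimes\C^n$. When $k$ is fixed and $d\sim tkn$ with $0<t<1$, this set converges to a convex body $K_{k,t}$. Collins and Parraud bounded the probability that $K_n$ leaves the $\eps$-neighbourhood of $K_{k,t}$, for $\eps$ at least of order $(\ln^2n/n)^{1/4}$.

We prove a bound that holds for every $n$. Its exponent has a closed form, and we show that it is exact as $n\to\infty$. We also bound the failure of the reverse inclusion, at speed $n^2$. For $d=\lfloor tkn\rfloor$, the Hausdorff distance to the limit is therefore almost surely $O((\ln n/n)^{2/3})$. Finally we prove a full large deviation principle for $K_n$, with a variational rate function. As an application, the input dimension at which this random model with $k=184$ is known to violate additivity of the Minimum Output Entropy drops from $184\times10^{52}$ to $184\times10^{10}$.
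\end{abstract}

\section{Introduction}

The Minimum Output Entropy (MOE) is not additive. Following work of Hayden and Winter \cite{HW}, Hastings \cite{Has} proved that some quantum channels satisfy
\begin{equation}\label{viol}
H_{\min}(\Phi_1\otimes\Phi_2)<H_{\min}(\Phi_1)+H_{\min}(\Phi_2).
\end{equation}
A basic source of such channels is a random $d$-dimensional subspace of $\C^k\otimes\C^n$. The MOE is then the minimum of the entropy over a random convex set $K_n$ of $k\times k$ density matrices. For $k$ fixed and $d\sim tkn$, this set converges to a deterministic set $K_{k,t}$ \cite{BCN1,CFN}, and this law of large numbers leads to \eqref{viol} for $n$ large enough \cite{BCN2}. Collins and Parraud \cite[Theorem 2.2]{CP} made one half of the convergence quantitative. They showed that if $d\le tkn$, then
\begin{equation}\label{CPbound}
\P(K_n\not\subset K_{k,t}+\eps)\le\Big(\frac{3k^2}{\eps}\Big)^{k^2}e^{-n\eps^2/(576k)}
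\quad\text{provided that}\quad n\ge3^42^{31}\ln^2(kn)k^3\eps^{-4}.
\end{equation}
They did not estimate the reverse inclusion, and they left open the problem of finding a large deviation principle and its rate function.

The general theory has advanced since then. Quantitative forms of strong convergence now cover large classes of models \cite{BBH,BCSH,CGH}, though they do not identify the exponent of a deviation. Large deviation principles at speed $n$ were obtained by Austin \cite{Aus} for independent Haar unitaries, and by Guionnet, Husson and Reker \cite{GHR} for spectra of polynomials in Gaussian matrices. For the top eigenvalue of a single sum or product, see \cite{GM,MP}. For the set $K_n$ itself, we know of no explicit improvement of \eqref{CPbound}, and of no earlier computation of the rate function.

We show that the outward deviations of $K_n$ are governed by the function
\begin{equation}\label{defJ}
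J_t(X)=4\int_0^\infty\Big(\sqrt{k(1-t)+v^2}-\tr\sqrt{X+v^2X^2}\Big)_+dv .
\end{equation}

\begin{theorem}[For the precise statements, see Theorems \ref{outer} to \ref{ldp}]
Fix $k\ge2$ and $t\in(0,1)$, and let $d=\lfloor tkn\rfloor$. The probability that $K_n$ meets an open set $\mathcal O$ of density matrices decays exponentially in $n$ at the exact rate $\inf_{\mathcal O}J_t$, and a corresponding explicit upper bound holds for every $n$. The Hausdorff distance between $K_n$ and $K_{k,t}$ is almost surely $O((\ln n/n)^{2/3})$. The sets $K_n$ satisfy a large deviation principle at speed $n$.
\end{theorem}

In particular the condition on $n$ in \eqref{CPbound} disappears, and the exponent $n\eps^2$ becomes $n\eps^{3/2}$. We deduce that for $k=184$ this model yields \eqref{viol} with input dimension $184\times10^{10}$, in place of $184\times10^{52}$ in \cite{CP}. This is a statement about random subspaces. Structured counterexamples can be far smaller: Fang \cite{Fang} gives one with input dimension $25$ and surveys the recent constructions.

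Several tools come from earlier work. Lemma \ref{count} is an integrated form of the one-point function of the minor process studied by Metcalfe \cite{Met}, and we give a direct proof. The test vectors of Section \ref{sec:inner} follow an idea of Ledoux and Rider \cite{LR}. Lemma \ref{bidiag} is a tree version of the bidiagonal models of \cite{DE}. Deriving large deviations from independent recursion coefficients is the method of Gamboa, Nagel and Rouault \cite{GNR}. Austin \cite{Aus} carried it over to free groups, and detects outliers through vectors that give them a small weight, as we do. Our Theorem \ref{ldp} is an analogue of his Theorem D for the present model.

Section 2 fixes the notations and states the main theorems, which are proved in Section 3. Section 4 deals with the Minimum Output Entropy.

\section{Notations and main theorems}

Throughout, $k\ge2$, $1\le d<kn$ and $t\in(0,1)$. We set $N=kn$ and $m=N-d$. Traces are unnormalized, $\norm{M}_2=\sqrt{\tr M^*M}$, and scalars are identified with multiples of the identity. We write $\D_k$ for the set of $k\times k$ density matrices. If $\xi\in\C^k\otimes\mathcal H$, then $\Psi(\xi)\in\M_k(\C)$ is the partial trace of $\xi\xi^*$ over $\mathcal H$.

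Let $U:\C^d\to\C^k\otimes\C^n$ be a Haar distributed isometry, with range $V_n$. The associated channel and its output set are
$$\Phi_n(\rho)=(\mathrm{id}_k\otimes\tr_n)(U\rho U^*),\qquad K_n=\Phi_n(\D_d)=\mathrm{conv}\{\Psi(\xi)\ |\ \xi\in V_n,\ \norm{\xi}=1\}.$$
For $A$ self-adjoint, $\min_{X\in K_n}\tr(XA)$ is the smallest eigenvalue of the compression of $A\otimes I_n$ to $V_n$.

Let $\mathcal K$ be the space of non-empty compact convex subsets of $\D_k$. It is compact for the Hausdorff distance $d_H$ associated with $\norm{\cdot}_2$. For $K\in\mathcal K$, we denote by $K+\eps$ its closed $\eps$-neighbourhood in $\D_k$. The support function $h_K(A)=\max_{X\in K}\tr(XA)$ is $1$-Lipschitz, and $K\subset K'+\eps$ if and only if $h_K\le h_{K'}+\eps$ on the unit ball of self-adjoint matrices. We set
\begin{equation}\label{defK}
K_{k,t}=\big\{X\in\D_k\ \big|\ \tr\sqrt X\ge\sqrt{k(1-t)}\big\}.
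\end{equation}
The limit set is defined through a free compression norm in \cite{BCN1,CP}. The equivalent form \eqref{defK} is recorded in \cite[Equation (28)]{LW}, where it is attributed to \cite{BCN2}. Our proofs only use \eqref{defK}. Since they show that $K_n$ converges to this set, they also confirm that the definitions agree.

The first theorem holds in every dimension.

\begin{theorem}\label{outer}
Let $t_n=\frac{d+k^2}{kn+k^2}$ and $C_{n,k}=(kn)^2\big(e(2+n/k)\big)^{k^2}$. For every $y\ge0$,
\begin{equation}\label{main}
\P\Big(\max_{X\in K_n}J_{t_n}(X)>y\Big)\le C_{n,k}\,e^{-(n+k)y}.
\end{equation}
If $d\le tkn$, then for every $\eps>0$,
\begin{equation}\label{maineps}
\P(K_n\not\subset K_{k,t}+\eps)\le C_{n,k}\,e^{4k^2}\exp\Big(-n\max\Big\{\frac{k\eps^2}{10},\ 2(kt)^{3/4}\eps^{3/2}\Big\}\Big).
\end{equation}
\end{theorem}

The event in \eqref{maineps} is empty if $\eps\ge1$. If $\eps<1$ and $n$ satisfies the condition in \eqref{CPbound}, the right-hand side is at most $e^{-nk\eps^2/20}$. So \eqref{maineps} implies \eqref{CPbound}. The next theorem treats the reverse inclusion.

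\begin{theorem}\label{inner}
There are $c,C>0$, depending only on $k$ and $t$, such that if $d\ge\lfloor tkn\rfloor$ and $0<\eps\le1$, then
$$\P(K_{k,t}\not\subset K_n+\eps)\le(C/\eps)^{k^2}e^{-cn^2\eps^3}.$$
If $k,t$ are fixed and $d=\lfloor tkn\rfloor$, then almost surely $d_H(K_n,K_{k,t})=O\big((\ln n/n)^{2/3}\big)$.
\end{theorem}

The exponent in \eqref{main} is asymptotically exact at every density matrix.

\begin{theorem}\label{exact}
Let $k,t$ be fixed and $d=d_n\sim tkn$. For every relatively open set $\mathcal O\subset\D_k$,
$$\lim_{n\to\infty}\frac1n\ln\P(K_n\cap\mathcal O\ne\emptyset)=-\inf_{X\in\mathcal O}J_t(X).$$
\end{theorem}

Describing the deviations of the whole set requires more notations. Let $E_j=(\C^k)^{\otimes j}$ for $j\ge0$, and let $\ell_iv=e_i\otimes v$ for $1\le i\le k$. Set $c_j=1$ for $j$ odd and $c_j=kt$ for $j$ even. To a sequence $W=(W_j)_{j\ge1}$ of positive operators on the spaces $E_j$, we associate the cost
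$$S(W)=\sum_{j\ge1}c_j\tr(W_j-1-\ln W_j)\in[0,\infty]$$
and the operator $T_W:\bigoplus_{j\text{ even}}E_j\to\C^k\otimes\bigoplus_{j\text{ odd}}E_j$ defined by
$$T_Wv=\sum_{i=1}^ke_i\otimes\big(W_{j+1}^{1/2}\ell_iv+\sqrt{kt}\ \ell_i^*W_j^{1/2}v\big),\qquad v\in E_j,$$
where the second term is omitted for $j=0$. If $S(W)<\infty$, then $\norm{W_j-1}\to0$ and $T_W$ is bounded. We call $W$ \emph{admissible} if $S(W)<\infty$ and $T_W$ is bounded below. In that case $K(W)$ denotes the closed convex hull of the matrices $\Psi(T_Wv)/\norm{T_Wv}^2$ with $v\ne0$.

\begin{theorem}\label{ldp}
Let $k,t$ be fixed and $d=d_n\sim tkn$. Then $K_n$ satisfies a large deviation principle in $(\mathcal K,d_H)$, at speed $n$, with good rate function
$$\I_t(K)=\lim_{\eps\downarrow0}\ \inf\{S(W)\ |\ W\text{ admissible},\ d_H(K(W),K)\le\eps\}.$$
Moreover $\I_t(K)=\infty$ unless $K\supset K_{k,t}$, and $\min\{\I_t(K)\ |\ X\in K\}=J_t(X)$ for every $X\in\D_k$.
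\end{theorem}

\section{Proof of the main theorems}

\subsection{The estimate in finite dimension}

We begin by writing $J_t$ as a supremum of functions that depend on $X$ through a single linear form. Set $\mu=k(1-t)$. For $Z\in\M_k(\C)$ positive definite, let
$$\Lambda_t(X,Z)=\mu\ln\Big(1+\frac1{\tr(XZ^{-1})}\Big)-\ln\det(1+Z).$$
We also write $D(v)=\sqrt{\mu+v^2}-\tr\sqrt{X+v^2X^2}$, so that $J_t(X)=4\int_0^\infty D(v)_+dv$.

\begin{lemma}\label{lemJ}
\begin{enumerate}[(a)]
\item We have $J_t(X)=\sup_{Z>0}\Lambda_t(X,Z)$, and $J_t$ vanishes exactly on $K_{k,t}$.
\item The map $(t,X)\mapsto J_t(X)$ is lower semicontinuous, and $J_t:\D_k\to[0,\infty]$ is continuous.
\item If $X$ is invertible, then $J_t(X)$ is finite and continuous in $t$. If in addition $J_t(X)>0$, the supremum in (a) is attained.
\item We have $D(v)\ge D(0)-v^2/2$, and hence $J_t(X)\ge\frac{8\sqrt2}3D(0)_+^{3/2}$.
\end{enumerate}
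\end{lemma}

\begin{proof}
For $s\ge0$ let $\psi(s)=\inf_{z>0}\{s/z+\ln(1+z)\}$. This function is concave and continuous, with $\psi(0)=0$. For $s>0$ the minimizer solves $z^2=s(1+z)$, so that $\psi'(s)=1/z=\frac12(\sqrt{1+4/s}-1)$. Every $z>0$ is the minimizer for some $s$. Hence for $\sigma>0$,
$$\mu\ln(1+1/\sigma)=\max_{\kappa>0}\{\mu\psi(\kappa/\mu)-\kappa\sigma\}.$$
In an eigenbasis of $Z$, the definition and the concavity of $\psi$ give
$$\kappa\tr(XZ^{-1})+\ln\det(1+Z)\ge\sum_i\psi(\kappa X_{ii})\ge\tr\psi(\kappa X).$$
Equality is approached by matrices $Z$ commuting with $X$, and it is attained if $X$ is invertible. Therefore
\begin{equation}\label{supkappa}
\sup_Z\Lambda_t(X,Z)=\sup_{\kappa>0}\{\mu\psi(\kappa/\mu)-\tr\psi(\kappa X)\}=\sup_{w>0}\ 4\int_0^wD(v)dv .
\end{equation}
For the last step, set $\kappa=4w^2$, differentiate in $w$ and use $\tr X=1$.

Let $x_1,\dots,x_r$ be the non-zero eigenvalues of $X$, and let $a_i=\sqrt{x_i+v^2x_i^2}$. Then $D(v)$ has the sign of $\mu+v^2-(\sum a_i)^2$. By the Cauchy--Schwarz inequality,
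\begin{equation}\label{CS}
\frac{d}{d(v^2)}\Big[\mu+v^2-\Big(\sum a_i\Big)^2\Big]=1-\Big(\sum a_i\Big)\Big(\sum x_i^2/a_i\Big)\le0 .
\end{equation}
So $\{D>0\}$ is an interval starting at $0$, which is empty exactly when $X\in K_{k,t}$. This proves (a).

For $x>0$ we have $\max\{0,\frac1{2v}-\frac1{8xv^3}\}\le\sqrt{x+v^2x^2}-vx\le\frac1{2v}$. Thus $D(v)=\frac{\mu-r}{2v}+O(v^{-3})$ as $v\to\infty$. With the same $r$, the upper bound $D(v)\le\frac{\mu-r}{2v}+Cv^{-3}$ holds uniformly on a neighbourhood of $X$, and uniformly in $t$. We also have $D\le\sqrt\mu$. Lower semicontinuity follows from Fatou's lemma. If $r<\mu$, then $J_t(X)=\infty$, so $J_t$ is continuous at $X$. If $r\ge\mu$, continuity follows from dominated convergence. This proves (b).

If $r=k$, then $D(v)<0$ for large $v$, locally uniformly in $t$. Together with \eqref{supkappa} this gives (c). Finally, (d) follows from $a_i\le\sqrt{x_i}+v^2x_i^{3/2}/2$ and $\sum x_i^{3/2}\le1$.
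\end{proof}

In the next two statements, $B$ is any self-adjoint matrix of size $N$, and $\nu(B)$ is the number of negative eigenvalues of its compression to $V_n$. We set
$$q(y)=\det(y+B)=\sum_jq_jy^j,\qquad\phi(y)=\frac{y^m}{q(y)},\qquad P(y)=\sum_{j=1}^dq_{m+j}y^j .$$

\begin{lemma}\label{count}
If $B$ is invertible, then $\E\,\nu(B)$ is the sum of the residues of $P'\phi$ at the positive roots of $q$.
\end{lemma}

\begin{proof}
Assume first that the eigenvalues $r_1<\dots<r_N$ of $-B$ are distinct. We use the following fact \cite{Bar}. The eigenvalues of the compression of $-B$ to a uniform hyperplane have density $(N-1)!\,\Delta(s)/\Delta(r)$ on the set $r_1<s_1<r_2<\dots<s_{N-1}<r_N$, where $\Delta$ is the Vandermonde determinant.

Fix $\zeta\in\R$. For $0\le j<N$, let $f_j(x)=\zeta x^j$ if $j\ge m$ and $x>0$, and let $f_j(x)=x^j$ otherwise. Set $F_{N,m}(r)=\det[f_j(r_i)]/\Delta(r)$. If $m\ge1$, then $f_0=1$ and every $f_j$ is absolutely continuous. Hence, with determinants of size $N-1$,
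$$\E\,F_{N-1,m-1}(s)=\frac1{\Delta(r)}\int\det[f_j'(s_i)]_{i,j\ge1}ds=\frac{\det[f_j(r_{i+1})-f_j(r_i)]_{i,j\ge1}}{\Delta(r)}=F_{N,m}(r).$$
The subspace $V_n$ is obtained by $m$ successive uniform hyperplane sections, and $F_{d,0}(s)=\zeta^{\#\{i:s_i>0\}}$. So $\E\,\zeta^{\nu(B)}=F_{N,m}(r)$.

We differentiate at $\zeta=1$. By Cramer's rule, column $j\ge m$ contributes the coefficient of $x^j$ in the polynomial of degree less than $N$ that takes the value $r_i^j\mathbf 1_{r_i>0}$ at each $r_i$. The coefficient of $x^j$ in $q(x)/(x-r_i)$ is $\sum_{l>j}q_lr_i^{l-j-1}$. Lagrange's formula thus gives
$$\E\,\nu(B)=\sum_{r_i>0}\frac1{q'(r_i)}\sum_{j\ge m}\sum_{l>j}q_lr_i^{l-1}=\sum_{r_i>0}\frac{r_i^mP'(r_i)}{q'(r_i)} .$$

For a general invertible $B$, the compression is almost surely invertible, because its determinant is a non-zero real analytic function of $V_n$. So $\E\,\nu$ is continuous at $B$. The sum of residues is a contour integral, so it is continuous too.
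\end{proof}

\begin{prop}\label{onedir}
If $0<u'<u$ and $B+u'$ is positive definite, then $\P(\nu(B)\ge1)\le N^2\phi(u')/\phi(u)$.
\end{prop}

\begin{proof}
We may assume that $B$ is invertible, by considering $B+\delta$ and letting $\delta\downarrow0$. We may also assume that $\phi(u')<\phi(u)$. Since $\phi$ vanishes at infinity, we may finally take $u$ to be a maximizer of $\phi$ on $[u',\infty)$.

Let $b_i$ be the eigenvalues of $B$. The function $s\mapsto\ln q(e^s)-ms$ has a local minimum at $\ln u$, so $\sum_ib_i/(u+b_i)^2\ge0$. Now
\begin{equation}\label{circle}
\ln|q(ue^{\ii\theta})|^2=\sum_i\ln(u^2+b_i^2+2ub_i\cos\theta)
\end{equation}
is a concave function of $\cos\theta$, whose derivative at $\cos\theta=1$ is $2u\sum_ib_i/(u+b_i)^2\ge0$. Hence $|q|\le q(u)$ and $|\phi|\ge\phi(u)$ on the circle $|y|=u$. By Cauchy's inequalities for the coefficients $q_j$,
\begin{equation}\label{Pbound}
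|P(y)|\le d/\phi(u)\qquad\text{for }|y|\le u .
\end{equation}

Choose $\rho\in(\phi(u'),\phi(u))$ which is not the modulus of a critical value of $\phi$. The component of $\{|\phi|<\rho\}$ containing $u'$ lies in the disc $|y|<u$. By the minimum modulus principle it contains a zero of $\phi$, which must be $0$. So a path joins $0$ to $u'$ inside $\{|\phi|<\rho\}$. Since $|\phi|$ is invariant under conjugation, we can fold this path into the closed upper half-plane.

Let $\mathcal U$ be the union of the components of $\{|\phi|>\rho\}$, poles included, that contain a positive pole. All positive poles lie in $(0,u')$. We claim that $\mathcal U$ does not meet $\R\setminus[0,u']$. Otherwise, after folding, a path in the closed upper half-plane would join a point of $(0,u')$ to a point of $\R\setminus[0,u']$ inside $\{|\phi|>\rho\}$. The endpoints of the two paths would alternate along the real line, so the paths would meet, which is impossible.

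In particular $\mathcal U$ contains no negative pole. The circle $|y|=u$ is a connected subset of $\{|\phi|>\rho\}$ containing $u$, so $\mathcal U$ does not meet it and lies in the disc. Lemma \ref{count} and an integration by parts give
$$\E\,\nu(B)=\frac1{2\pi\ii}\oint_{\partial\mathcal U}P'\phi\,dy=-\frac1{2\pi\ii}\oint_{\partial\mathcal U}P\,d\phi .$$
The rational function $\phi$ has degree $N$ and maps $\partial\mathcal U$ into the circle of radius $\rho$. So $\oint_{\partial\mathcal U}|d\phi|\le2\pi\rho N$, and \eqref{Pbound} yields $\E\,\nu(B)\le Nd\rho/\phi(u)$. We conclude by letting $\rho\downarrow\phi(u')$.
\end{proof}

To treat all directions at once, we integrate this estimate over a matrix interval.

\begin{proof}[Proof of Theorem \ref{outer}]
For $Z>0$ set
$$\sigma_Z=\min_{X\in K_n}\tr(XZ^{-1}),\qquad Y_Z=(1+1/\sigma_Z)^m\det(1+Z)^{-n}.$$
Apply Proposition \ref{onedir} with $B=(Z^{-1}-\sigma)\otimes I_n$, $u'=\sigma$ and $u=1+\sigma$. We obtain
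$$\P(\sigma_Z<\sigma)\le N^2(1+1/\sigma)^{-m}\det(1+Z)^n$$
for all $\sigma>0$. Therefore $\P(Y_Z>\lambda)\le N^2/\lambda$ for all $\lambda>0$.

We parametrize $Z$ by $Q=(1+Z)^{-1}$, which ranges over $\mathcal Q=\{0<Q<1\}$, and we equip $\mathcal Q$ with Lebesgue measure. Set $\lambda=e^{(n+k)y-k^2}$ and
$$\mathcal V=\int_{\mathcal Q}\mathbf 1\{Y_Z\det(Q)^k>\lambda\}\det(Q)^{-k}dQ .$$
By Fubini's theorem, $\E\,\mathcal V\le N^2\vol(\mathcal Q)/\lambda$.

Suppose that $\max_{K_n}J_{t_n}>y$. Since $k(1-t_n)=m/(n+k)$, Lemma \ref{lemJ}(a) provides $Z_0$ such that
$$(1+1/\sigma_{Z_0})^m\det(Q_0)^{n+k}>e^{(n+k)y}.$$
Let $\delta=k/(n+2k)$, so that $(1-\delta)^{k(n+k)}\ge e^{-k^2}$. If $(1-\delta)Q_0<Q<Q_0$, then $\sigma_Z\le\sigma_{Z_0}$ and $\det(Q)^{n+k}\ge e^{-k^2}\det(Q_0)^{n+k}$, so the indicator equals $1$. These matrices $Q$ form the image of $\mathcal Q$ under the map $R\mapsto(1-\delta)Q_0+\delta Q_0^{1/2}RQ_0^{1/2}$, whose Jacobian is $\delta^{k^2}\det(Q_0)^k$. They also satisfy $\det Q\le\det Q_0$. Hence $\mathcal V\ge\delta^{k^2}\vol(\mathcal Q)$. By Markov's inequality our event has probability at most $N^2\delta^{-k^2}/\lambda$, which is \eqref{main}.

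To deduce \eqref{maineps}, we bound $(n+k)J_{t_n}(X)$ from below for $X\notin K_{k,t}+\eps$, with $\eps<1$. Let $\theta\le\pi/2$ be the angle between the unit vectors $\sqrt X$ and $I_k/\sqrt k$, so that $\tr\sqrt X=\sqrt k\cos\theta$. Let $\theta_0=\arcsin\sqrt t<\theta$ and $\eta=\sin(\theta-\theta_0)$. On the arc joining these two vectors, the point at angle $\theta_0$ from $I_k/\sqrt k$ is $\sqrt{X'}$ for some $X'\in K_{k,t}$ commuting with $X$. Let $p,p'\in\R^k$ be the diagonals of $\sqrt X$ and $\sqrt{X'}$ in a common eigenbasis. Then $X-X'$ is the diagonal part of $pp^T-p'p'^T$, whence
$$\eps<\norm{X-X'}_2\le\sqrt2\,\eta .$$

First, $\sqrt{k(1-t)}-\tr\sqrt X=\sqrt k(\cos\theta_0-\cos\theta)\ge\sqrt{kt}\,\eta>\alpha$, where $\alpha=\eps\sqrt{kt/2}$. Since $1-t_n\ge(1-t)\frac n{n+k}$, we have $\sqrt{k(1-t_n)}\ge\sqrt{k(1-t)}-\frac{k^{3/2}}{n+k}$. We integrate the bound on $D$ from Lemma \ref{lemJ}(d) over $[0,\sqrt{2\alpha}]$. As $2\alpha\le k$, this gives
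$$(n+k)J_{t_n}(X)\ge\tfrac{8\sqrt2}3n\alpha^{3/2}-4k^{3/2}\sqrt{2\alpha}>2n(kt)^{3/4}\eps^{3/2}-4k^2 .$$

Second, let $0<s\le1$, and let $Z$ decrease to $s(\tr\sqrt X)\sqrt X$ along multiples of the identity. Then $\tr(XZ^{-1})\to1/s$. By Lemma \ref{lemJ}(a) and the concavity of the logarithm,
$$(n+k)J_{t_n}(X)\ge nk\,g(s)-k^2\ln2,\qquad g(s)=\cos^2\theta_0\ln(1+s)-\ln(1+s\cos^2\theta).$$
Let $\eta'=\sin(\theta+\theta_0)=\eta+2\cos\theta\sin\theta_0$. For $s\le\eta/\eta'\le1$,
$$g'(s)=\frac{\eta\eta'-s\cos^2\theta\sin^2\theta_0}{(1+s)(1+s\cos^2\theta)}\ge\frac14\Big(\eta\eta'-\frac{s\eta'^2}4\Big).$$
Hence $g(\eta/\eta')\ge7\eta^2/32>\eps^2/10$. Inserting the two lower bounds into \eqref{main} proves \eqref{maineps}.
\end{proof}

\subsection{The reverse inclusion}\label{sec:inner}

From now on we realize $V_n$ as the range of a matrix $G:\C^d\to\C^k\otimes\C^n$ with independent centered complex Gaussian entries of variance $1/n$. The word Gaussian always refers to this normalization. We need a parametrization of $K_{k,t}$.

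\begin{lemma}\label{param}
For every $X\in K_{k,t}$ there is $\Omega\in\M_k(\C)$ with $\norm\Omega_2=1$ such that $\Gamma=1+\sqrt{kt}\,\Omega$ satisfies $\Gamma\Gamma^*=s^2X$ for some $s>0$.
\end{lemma}

\begin{proof}
Take $\Gamma=s\sqrt X$. The condition $\norm\Omega_2=1$ reads $s^2-2s\tr\sqrt X+k(1-t)=0$, and this equation has a positive root.
\end{proof}

\begin{proof}[Proof of Theorem \ref{inner}]
Constants depend only on $k$ and $t$. A uniform subspace contains uniform subspaces of all smaller dimensions, so we may take $d=\lfloor tkn\rfloor$. After adjusting the constants, it suffices to bound $\P(K_{k,t}\not\subset K_n+C\eps)$ when $\eps$ is small and $n\eps^{3/2}$ is large.

Fix a self-adjoint $A$ with $\norm A_2\le1$, and let $B=h_{K_{k,t}}(A)-A$. Choose $\Omega$ with $\norm\Omega_2=1$ minimizing $\tr(\Gamma^*B\Gamma)$, where $\Gamma=1+\sqrt{kt}\,\Omega$. By Lemma \ref{param} and the Lagrange condition,
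\begin{equation}\label{lagr}
\tr(\Gamma^*B\Gamma)\le0,\qquad B\Gamma\in\R\Omega .
\end{equation}

\emph{Step 1: exploring $G$.} We identify $\C^k\otimes\C^n$ with the $k\times n$ matrices, so that $\Psi(\xi)=\xi\xi^*$. Starting from a fixed unit vector $x_1\in\C^d$, we perform $L=\lfloor\eps n\rfloor$ steps. At step $j$ we reveal $Gx_j$. We project its rows onto the orthogonal complement of the rows of $Y_1,\dots,Y_{j-1}$, and write the result as $R_jY_j$ with $R_j>0$ and $Y_jY_j^*=I_k$. We then reveal the component of $G^*(\Omega Y_j)$ orthogonal to $x_1,\dots,x_j$, and write it as $\beta_jx_{j+1}$ with $\beta_j>0$ and $\norm{x_{j+1}}=1$.

Before step $j$, the block of $G$ from $\{x_l\}_{l<j}^\perp$ to $\{\Omega Y_l\}_{l<j}^\perp$ has not been revealed, so it is conditionally Gaussian. Therefore
$$Gx_j=R_jY_j+\beta_{j-1}\Omega Y_{j-1}+\sum_{l<j}N_{lj}Y_l\qquad(j\ge2),$$
where all the variables $R_j,\beta_j,N_{lj}$ are independent. Here $R_j=(g_jg_j^*)^{1/2}$ for a Gaussian matrix $g_j$ of size $k\times(n-(j-1)k)$, the number $\beta_j$ is the norm of a Gaussian vector of $\C^{d-j}$, and $N_{lj}$ is a Gaussian vector of $\Omega^\perp\subset\M_k(\C)$.

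We have $\norm{\E R_j^2-1}_2\le C\eps$ and $\E\norm{R_j-1}_2^2\le\E\norm{R_j^2-1}_2^2\le C\eps$. The identity $2(R-1)=(R^2-1)-(R-1)^2$ then gives $\norm{\E R_j-1}_2\le C\eps$. In the same way, $\E(\beta_j-\sqrt{kt})^2\le C\eps$ and $|\E\beta_j-\sqrt{kt}|\le C\eps$. Finally, $R_j$ is a $\sqrt2$-Lipschitz function of $g_j$ for the norm $\norm\cdot_2$, by \cite{AY}.

\emph{Step 2: one test vector.} Let $p=\lceil\eps^{-1/2}\rceil$, and take an interval $\{j_0+1,\dots,j_0+p\}\subset\{2,\dots,L\}$. Set $a_j=\sqrt{2/(p+1)}\sin\frac{\pi(j-j_0)}{p+1}$ on this interval and $a_j=0$ elsewhere. Then $\sum a_j^2=1$ and $\sum(a_{j+1}-a_j)^2\le\pi^2/p^2$. For $x=\sum a_jx_j$ we have $Gx=\sum_l(M_l+F_l)Y_l$, where
\begin{align*}
M_l&=a_l+a_{l+1}\sqrt{kt}\,\Omega=a_l\Gamma+(a_{l+1}-a_l)\sqrt{kt}\,\Omega,\\
F_l&=a_l(R_l-1)+a_{l+1}(\beta_l-\sqrt{kt})\Omega+\sum_{j>l}a_jN_{lj}.
\end{align*}
Since $\sum a_la_{l+1}=1-O(\eps)$, we have $\sum M_lM_l^*=\Gamma\Gamma^*+O(\eps)$. Consider
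$$\mathcal F=\Big(\sum_l\norm{F_l}_2^2\Big)^{1/2},\qquad\mathcal L=\mathrm{Re}\sum_l\tr(F_l^*BM_l)$$
as functions of the underlying Gaussian variables. By Step 1 and $L\le\eps n$, we have $\E\mathcal F^2\le C\eps$ and $|\E\mathcal L|\le C\eps$.

The function $\mathcal F$ is $C$-Lipschitz, and we claim that $\mathcal L$ is $Cp^{-1/2}$-Lipschitz. Indeed, it involves $O(p)$ of the variables $R_l,\beta_l$, each with a coefficient $O(1/p)$. By \eqref{lagr}, $N_{lj}$ is orthogonal to $B\Gamma$, so its coefficient reduces to $a_j(a_{l+1}-a_l)\sqrt{kt}\,B\Omega$. The family of these coefficients has $\ell^2$ norm $O(1/p)$.

By Gaussian concentration, $\mathcal F^2\le C\eps$ and $\mathcal L\le C\eps$ outside an event of probability at most $e^{-n\eps}+e^{-np\eps^2}\le e^{-n\eps^{3/2}/2}$. In that case $\tr(B\Psi(Gx))\le C\eps$ by \eqref{lagr}, and $\norm{Gx}\ge c$ because $\norm\Gamma_2\ge\sqrt k-\sqrt{kt}$. Hence
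\begin{equation}\label{success}
h_{K_n}(A)\ge h_{K_{k,t}}(A)-C\eps .
\end{equation}

\emph{Step 3: independent trials.} Step 2 only uses the variables $R_j$, $\beta_{j-1}$ and $N_{lj}$ with $j$ in the chosen interval. There are at least $cn\eps^{3/2}$ disjoint intervals, so \eqref{success} fails with probability at most $e^{-cn^2\eps^3}$. A union bound over an $\eps$-net of the unit ball, of cardinality at most $(3/\eps)^{k^2}$, gives the first assertion. The second follows from the first, from \eqref{maineps} and from the Borel--Cantelli lemma, with $\eps=C(\ln n/n)^{2/3}$.
\end{proof}

\subsection{Exactness of the exponent}

\begin{proof}[Proof of Theorem \ref{exact}]
Since $t_n\to t$, the bound \eqref{main} and Lemma \ref{lemJ}(b) show that for every closed set $\mathcal S\subset\D_k$,
\begin{equation}\label{closed}
\limsup_n\frac1n\ln\P(K_n\cap\mathcal S\ne\emptyset)\le-\inf_{\mathcal S}J_t .
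\end{equation}
Taking $\mathcal S=\overline{\mathcal O}$ gives the upper bound, because $J_t$ is continuous.

By continuity again, it remains to prove that $\P(K_n\cap\mathcal O\ne\emptyset)\ge e^{-nJ_t(X)-o(n)}$ for every invertible $X\in\mathcal O$. If $J_t(X)=0$, we move $X$ slightly towards $I_k/k$ and obtain a point of $\mathcal O\cap K_{k,t'}$ for some $t'<t$. The probability then tends to $1$ by Theorem \ref{inner}.

Assume now that $J_t(X)>0$. The probability increases with $d$, and $J_t(X)$ is continuous in $t$. So we may decrease $t$ by an arbitrarily small amount, and assume that $m=\lceil\mu n\rceil$ and that $1/\mu$ is not an eigenvalue of $X$.

\emph{Step 1: the optimal direction.} Let $Z$ maximize $\Lambda_t(X,\cdot)$. Set $u'=\tr(XZ^{-1})$, $u=1+u'$ and $b=Z^{-1}-u'$, so that $\tr(Xb)=0$. The vanishing of the gradient at $Z$ reads
\begin{equation}\label{stat}
\frac\mu{uu'}X=(b+u')^{-1}(b+u)^{-1}.
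\end{equation}
In particular $b$ commutes with $X$, and $b$ is invertible because $1/\mu$ is not an eigenvalue of $X$. Let $f(y)=\ln\det(y+b)-\mu\ln y$. Then
$$f(u')-f(u)=\Lambda_t(X,Z)=J_t(X).$$
Multiplying \eqref{stat} by $b+u$ or by $b+u'$ and taking the trace gives $f'(u')=f'(u)=0$. At a critical point we have $yf''(y)=\sum_ib_i/(y+b_i)^2$. With $x_i,b_i$ the joint eigenvalues of $X$ and $b$, we get
$$uf''(u)=\frac\mu{uu'}\sum_ix_ib_i\frac{b_i+u'}{b_i+u}>0,\qquad u'f''(u')=\frac\mu{uu'}\sum_ix_ib_i\frac{b_i+u}{b_i+u'}<0 .$$
The signs hold because $\sum x_ib_i=0$, while the first ratio is strictly increasing in $b_i$ and the second is strictly decreasing.

\emph{Step 2: reaching a half-space.} We apply Lemma \ref{count} to $B=b\otimes I_n$ and express $P'$ by Cauchy's formula:
$$\E\,\nu(B)=\frac1{(2\pi\ii)^2}\oint_\gamma\oint_{|x|=u}\frac{\phi(y)}{\phi(x)}\frac{dx\,dy}{(x-y)^2}.$$
Here $\gamma$ is any closed curve in the disc $|y|<u$ that winds once around the positive poles of $\phi$ and not around the negative ones. Note that $|\phi(y)|=e^{-n\mathrm{Re}f(y)}|y|^{m-\mu n}$, with $0\le m-\mu n<1$. By the concavity in \eqref{circle} and $f''(u)>0$, the point $u$ is the unique maximizer of $\mathrm{Re}f$ on the circle.

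To choose $\gamma$, observe that $\mathrm{Re}f(u'+\ii s)>f(u')$ for small $s>0$. The component of $\{\mathrm{Re}f>f(u')\}$ containing these points does not meet the circle. By the maximum principle it contains $0$, the only point where $\mathrm{Re}f=+\infty$. By folding and perturbing a path in this component, we obtain a polygonal path from $u'$ to $0$ which starts vertically, lies in the open upper half-plane except at its endpoints, and satisfies $\mathrm{Re}f>f(u')$ except at $u'$. We close it up with its mirror image to get $\gamma$. Laplace's method at $(x,y)=(u,u')$ now gives
$$\E\,\nu(B)=(1+o(1))\frac{(u'/u)^{m-\mu n}\ e^{-nJ_t(X)}}{2\pi n\sqrt{|f''(u)f''(u')|}} .$$
Since $\nu(B)\le d$, the set $K_n$ meets $\mathcal S=\{X'\in\D_k\ |\ \tr(X'b)\le0\}$ with probability at least $e^{-nJ_t(X)-o(n)}$.

\emph{Step 3: locating the intersection.} For $X'\in\mathcal S$ we have
$$J_t(X')\ge\Lambda_t(X',Z)\ge\Lambda_t(X,Z)=J_t(X).$$
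If equality holds, then $\tr(X'Z^{-1})=u'$ and $Z$ maximizes $\Lambda_t(X',\cdot)$. In that case $X'$ satisfies \eqref{stat}, so $X'=X$. By compactness, $\inf_{\mathcal S\setminus\mathcal O}J_t>J_t(X)$. By \eqref{closed}, the probability of meeting $\mathcal S\setminus\mathcal O$ is exponentially smaller than the bound of Step 2. This concludes the proof.
\end{proof}

\begin{rem}\normalfont
If $k(1-t)>1$, the power $\eps^{3/2}$ in \eqref{maineps} is optimal as $\eps\to0$. Indeed there is then an invertible $X_0\ne I_k/k$ with $\tr\sqrt{X_0}=\sqrt\mu$. Let $X$ lie at distance $2\eps$ from $X_0$ along the outer normal to $K_{k,t}$. The inequality \eqref{CS} is strict at $X_0$ and $v=0$. So for $X$, the function $D_+$ is $O(\eps)$ and is supported on an interval of length $O(\sqrt\eps)$. Thus $J_t(X)=O(\eps^{3/2})$, and Theorem \ref{exact} gives the matching lower bound.
\end{rem}

\subsection{The large deviation principle}

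Write $Gx=\sum_ie_i\otimes G_ix$, and let $S_L$ be the sum of the first $L$ terms of $S$. We use two standard facts. The range of $G$ is independent of its singular values. Also, since $t<1$, there are constants $0<a<b$ such that all these singular values lie in $[a,b]$ with probability tending to $1$.

\begin{lemma}\label{bidiag}
Fix an odd integer $L$, and let $x\in\C^d$ be a unit vector independent of $G$. For $n$ large there are isometries $\iota_j$, $0\le j\le L$, from $E_j$ to $\C^d$ ($j$ even) or to $\C^n$ ($j$ odd), with orthogonal ranges and $\iota_0(1)=x$, and positive operators $\W_j$ on $E_j$, such that
\begin{equation}\label{decomp}
G_i=\sum_{j\le L,\ j\text{ odd}}\iota_j\W_j^{1/2}\ell_i\iota_{j-1}^*+\sqrt{kt}\sum_{2\le j<L,\ j\text{ even}}\iota_{j-1}\ell_i^*\W_j^{1/2}\iota_j^*+G_i^\perp .
\end{equation}
Call the range of $\iota_j$ the level $j$. Then $G_i^\perp$ vanishes on the even levels, and its range is orthogonal to the odd levels below $L$. The tuple $(\W_1,\dots,\W_L)$ is independent of the $\iota_j$ and the $G_i^\perp$ taken together, and it satisfies a large deviation principle at speed $n$ with good rate function $S_L$.
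\end{lemma}

\begin{proof}
At step $j$, let $\Pi$ be the projection onto the orthogonal complement of the earlier levels having the parity of $j$. Define $Y_j$ on $E_j$ by
$$Y_j\ell_iv=\Pi G_i\iota_{j-1}v\quad(j\text{ odd}),\qquad Y_j\ell_iv=\Pi G_i^*\iota_{j-1}v\quad(j\text{ even}).$$
These blocks of the $G_i$ are disjoint from those used earlier. So conditionally on the past, $Y_j$ is a Gaussian map into the range of $\Pi$. Write its polar decomposition as $Y_j=\sqrt{c_j}\,\iota_j\W_j^{1/2}$. Conditionally on the past, the two factors are independent and $\iota_j$ is a uniform isometry into the range of $\Pi$. The matrix $\W_j$ has a Wishart law that does not depend on the past, with density proportional to $\det(W)^{nc_j+o(n)}e^{-nc_j\tr W}$. This density gives the rate function $c_j\tr(W-1-\ln W)$. The blocks $G_i^\perp$ left after step $L$ are conditionally Gaussian, with a law that depends only on the $\iota_j$.
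\end{proof}

Let $K^{(q)}(W)$ be defined as $K(W)$, but using only vectors $v\in E_0\oplus E_2\oplus\dots\oplus E_{2q}$. It depends only on $W_1,\dots,W_{2q+1}$. If $W$ is admissible, then $K^{(q)}(W)\to K(W)$ as $q\to\infty$. By \eqref{decomp}, $G$ acts on the even levels as $T_\W$ does. Hence $K^{(q)}(\W)\subset K_n$ whenever $2q<L$.

\begin{lemma}\label{upper}
For $K\in\mathcal K$ and $\eps>0$,
$$\limsup_n\frac1n\ln\P(d_H(K_n,K)\le\eps)\le-\inf\{S(W)\ |\ W\text{ admissible},\ d_H(K(W),K)\le4\eps\}.$$
\end{lemma}

\begin{proof}
Fix $\delta>0$ and a finite $\eps$-net $\mathcal N$ of the unit ball of self-adjoint matrices. Condition on a matrix $G$ whose singular values lie in $[a,b]$. For $A\in\mathcal N$, the matrix
$$M_A=G^*\big((h_{K_n}(A)-A)\otimes I_n\big)G$$
satisfies $0\le M_A\le2b^2$, and its kernel contains a unit vector $v_A$.

Let $x$ be uniform on the unit sphere of $\C^d$. Its projection onto the span of the $v_A$ has squared norm at least $s$ with probability at least $(1-s)^{d-1}$. The direction $w$ of this projection is uniform and independent of the norm. By a union bound, with probability at least $1/2$ we have $|\langle w,v_A\rangle|^2\ge1/(2|\mathcal N|^2)$ for all $A$. So there is $\eta>0$, independent of $n$ and $G$, such that $\min_A|\langle x,v_A\rangle|\ge\eta$ with probability at least $e^{-\delta n}/2$.

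On this event, $z=(1-M_A/(2b^2))^px$ satisfies $\norm{Gz}\ge a\eta$ and $\langle z,M_Az\rangle\le b^2/p$. Fix an integer $p\ge b^2/(a^2\eta^2\eps)$, and apply Lemma \ref{bidiag} with $L=2q+1$ and $q\ge p$. The vector $z$ lies in the sum of the levels $0,2,\dots,2p$. Hence $h_{K^{(p)}(\W)}\ge h_{K_n}-\eps$ on $\mathcal N$. It follows that $d_H(K^{(r)}(\W),K_n)\le3\eps$ for $p\le r\le q$.

Let $\mathcal C_q$ be the closed set of tuples $(W_1,\dots,W_{2q+1})$ such that the restriction of $T_W$ to $E_0\oplus\dots\oplus E_{2q}$ has its singular values in $[a,b]$, and $d_H(K^{(r)}(W),K)\le4\eps$ for $p\le r\le q$. Since $K_n$ is independent of the singular values of $G$, for $n$ large we have
$$\P(\W\in\mathcal C_q)\ge\tfrac14e^{-\delta n}\,\P(d_H(K_n,K)\le\eps).$$
So the upper limit in the statement is at most $\delta-s_*$, where $s_*=\sup_q\inf_{\mathcal C_q}S_{2q+1}$.

If $s_*=\infty$ we are done. Otherwise, take a minimizer in each $\mathcal C_q$. Each term of $S$ has compact level sets, so a subsequence converges coordinatewise to some $W$ with $S(W)\le s_*$. Truncation maps $\mathcal C_{q+1}$ into $\mathcal C_q$, so the truncations of $W$ belong to all the $\mathcal C_q$. Thus $W$ is admissible and $d_H(K(W),K)\le4\eps$. We conclude by letting $\delta\to0$.
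\end{proof}

\begin{lemma}\label{lower}
If $W$ is admissible, then $K_{k,t}\subset K(W)$, and for every $\eps>0$,
$$\liminf_n\frac1n\ln\P(d_H(K_n,K(W))<\eps)\ge-S(W).$$
\end{lemma}

\begin{proof}
Let $X\in K_{k,t}$. Take $\Omega$ and $\Gamma$ from Lemma \ref{param}, and view them as vectors of $\C^k\otimes\C^k$. The vector $v=p^{-1/2}\sum_{j=p+1}^{2p}\Omega^{\otimes j}$ has norm $1$. Since $\norm{W_j-1}\to0$, we have $T_Wv=\Gamma\otimes v+o(1)$ as $p\to\infty$. Thus $\Psi(T_Wv)\to\Gamma\Gamma^*$, and $X\in K(W)$.

Let $\delta>0$ be small. The implicit constants below depend only on $k$, $t$ and $W$. Choose $l$ such that $\Vert W_j^{1/2}-1\Vert\le\delta$ for $j\ge l$. Then choose $L=2q+1\ge l+1+2/\delta$ such that $d_H(K^{(q)}(W),K(W))\le\delta$. By Lemma \ref{bidiag}, the event
$$\mathcal E=\big\{\Vert\W_j^{1/2}-W_j^{1/2}\Vert<\delta\text{ for all }j\le L\big\}$$
has probability at least $e^{-nS(W)-o(n)}$. On $\mathcal E$ we have $K(W)\subset K_n+O(\delta)$, because $K^{(q)}(\W)\subset K_n$ and $T_W$ is bounded below.

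For the other inclusion, let $G'$ be obtained from \eqref{decomp} by replacing $\W$ with an independent copy $\W'$. Let $K_n'$ be its output set. The matrix $G'$ is Gaussian, and $(G',\W')$ is independent of $\mathcal E$. So with conditional probability tending to $1$, the following hold: $\Vert(\W_j')^{1/2}-1\Vert\le\delta$ for $j\le L$, the singular values of $G'$ lie in $[a,b]$, and $K_n'\subset K_{k,t}+\delta$. The last point follows from \eqref{closed}.

We now use a quadratic partition of unity, as in the IMS localization formula. Choose angles $\vartheta_j$ with $\vartheta_j=0$ for $j\le l$, $\vartheta_j=\pi/2$ for $j\ge L-1$, and $|\vartheta_{j+1}-\vartheta_j|\le\delta$. On both $\C^d$ and $\C^n$, let $\vartheta$ act as $\vartheta_j$ on the level $j$, and as $\pi/2$ on the orthogonal complement of the levels. Set $\chi_1=\cos\vartheta$ and $\chi_2=\sin\vartheta$.

Each of the two sums in \eqref{decomp} is an orthogonal sum of bounded blocks joining consecutive levels, and $\chi_rG_i^\perp=G_i^\perp\chi_r$. Hence $\norm{\chi_rG_i-G_i\chi_r}=O(\delta)$ for $r=1,2$. Moreover $G$ is within $O(\delta)$ of $T_W$ on the range of $\chi_1$, once each level is identified with $E_j$. It is within $O(\delta)$ of $G'$ on the range of $\chi_2$. Since $\chi_1^2+\chi_2^2=1$, every unit vector $z\in\C^d$ satisfies
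$$\Psi(Gz)=\sum_{r=1}^2\Psi\big((I_k\otimes\chi_r)Gz\big)=\Psi(T_W\chi_1z)+\Psi(G'\chi_2z)+O(\delta).$$
The sum of the two main terms has a trace bounded below. After normalization, it is a convex combination of a point of $K(W)$ and a point of $K_n'\subset K(W)+\delta$. Therefore $K_n\subset K(W)+O(\delta)$. It remains to take $\delta$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ldp}]
By Lemmas \ref{upper} and \ref{lower}, the upper and lower limits of $\frac1n\ln\P(d_H(K_n,K)<\eps)$ both tend to $-\I_t(K)$ as $\eps\to0$. Since $\mathcal K$ is compact, this implies the large deviation principle with a good rate function \cite[Theorem 4.1.11]{DZ}. Lemma \ref{lower} also shows that $\I_t(K)<\infty$ forces $K\supset K_{k,t}$.

Finally, let $\mathcal O$ be an open ball centered at $X$. The sets $K$ that meet $\mathcal O$ form an open subset of $\mathcal K$, and those that meet $\overline{\mathcal O}$ form a closed subset. Comparing with Theorem \ref{exact}, we get
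$$\min\{\I_t(K)\ |\ K\cap\overline{\mathcal O}\ne\emptyset\}\le\inf_{\mathcal O}J_t\le\min\{\I_t(K)\ |\ X\in K\}.$$
As the radius tends to $0$, the middle term tends to $J_t(X)$. The left-hand side tends to the right-hand side, by compactness and lower semicontinuity.
\end{proof}

\section{Application to Quantum Information Theory}

\subsection{Preliminaries on entropy}

We write $H(X)=-\tr(X\ln X)$, so that $H_{\min}(\Phi_n)=\min_{K_n}H$. The conjugate channel $\bar\Phi_n$, defined by the isometry $\bar U$, has the same MOE. We need two known results.

First, by \cite{BCN2}, if $t+1/k<1$ then
\begin{equation}\label{Smin}
\min_{K_{k,t}}H=-\alpha\ln\alpha-(1-\alpha)\ln\frac{1-\alpha}{k-1},\qquad\alpha=\Big(\sqrt{t(1-1/k)}+\sqrt{(1-t)/k}\Big)^2 .
\end{equation}
Second, by \cite{HW}, the image of the maximally entangled state under $\Phi_n\otimes\bar\Phi_n$ always has an eigenvalue at least $d/(kn)$. So if $d=tkn$ with $t\ge k^{-2}$, then
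\begin{equation}\label{Bell}
H_{\min}(\Phi_n\otimes\bar\Phi_n)\le-t\ln t-(1-t)\ln\frac{1-t}{k^2-1}.
\end{equation}

\subsection{The lower tail of the Minimum Output Entropy}

Theorem \ref{exact}, applied to the open set $\{H<h\}$, gives the exact cost of an unusually small MOE.

\begin{cor}
Let $k,t$ be fixed and $d\sim tkn$. For every $h>0$,
$$\lim_{n\to\infty}\frac1n\ln\P(H_{\min}(\Phi_n)<h)=-\inf\{J_t(X)\ |\ X\in\D_k,\ H(X)<h\}.$$
\end{cor}

\subsection{Violation of additivity by a random subspace}

We follow the scheme of \cite[Theorem 4.3]{CP}, except that we compare $K_n$ directly with $K_{k,t'}$ for some $t'>t$. This avoids any continuity estimate for the entropy.

\begin{theorem}\label{numerics}
Let $k=184$, let $n\ge10^{11}$ be a multiple of $10$, and let $d=kn/10$. Then the pair $(\Phi_n,\bar\Phi_n)$ satisfies \eqref{viol} with probability at least $1-\exp(-4\times10^{-6}n)$.
\end{theorem}

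\begin{proof}
For $t=1/10$, the right-hand side of \eqref{Bell} is less than $9.71195$. For $t'=0.10003$, formula \eqref{Smin} gives $\alpha=0.1484956\ldots$ and $2\min_{K_{k,t'}}H>9.71197$. So \eqref{viol} holds as soon as $K_n\subset K_{k,t'}$.

We have $t_n\le0.1+2\times10^{-9}$. If $X\notin K_{k,t'}$, then
$$\sqrt{k(1-t_n)}-\tr\sqrt X>\frac{\sqrt{184}\,(t'-t_n)}{2\sqrt{0.9}}>2.14\times10^{-4}.$$
By Lemma \ref{lemJ}(d), it follows that $J_{t_n}(X)>1.18\times10^{-5}$. The quantity $n^{-1}\ln C_{n,k}$ is decreasing for $n\ge10^{11}$, and it is less than $7.2\times10^{-6}$ at $n=10^{11}$. The conclusion follows from \eqref{main}.
\end{proof}

We leave two questions open. The rate function $\I_t$ is only given in variational form, and we do not know whether it has a closed form as $J_t$ does. We have also not proved that the logarithmic factor in Theorem \ref{inner} is necessary.

\end{document}
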